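# How Many Scalar Regressions Does a Prediction Problem Need? Beyond the Rank of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with structured or metric-valued responses is often reduced to fitting real-valued functions. The general construction uses about as many functions as the rank of the loss matrix. The flat lower bound of Finocchiaro, Frongillo and Waggoner can be constant when this rank is exponential in the size of the output. We close this gap, up to a square and logarithmic factors, when the functions are fitted one after another. For every loss with $n$ labels, $N$ actions and flat dimension $d\ge1$, a sequence of $O(d(d+\log n)\log N)$ scalar least-squares regressions recovers a Bayes-optimal prediction, with an excess-risk bound. No sequence of convex surrogates of total dimension less than $d$ does so. We also show that the factor $d\log N$ is necessary in the worst case, up to its logarithm. A second version of the theorem permits errors in the regressions. It characterizes deterministic statistical query complexity for risk minimization over any compact convex family of distributions, with logarithmic rather than quadratic dependence on the inverse tolerance.

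## 1 Introduction

The output of a modern prediction system may be a node of a taxonomy, a ranking, or a point of a metric space. Most learning algorithms, however, fit real-valued functions. The usual remedy is to fit several such functions and decode their values. Since there may be exponentially many outputs, it matters how many functions are needed.

Hierarchical classification illustrates the issue. The labels are the $n$ vertices of a tree, and the loss is the tree distance [18]. One can regress the distance from the response to each vertex and predict the vertex with the smallest fitted value. This takes $n$ regressions. Yet, once the optimal vertex is known, four suitably chosen conditional expectations prove that it is optimal. The difficulty is that the right four depend on the unknown distribution.

Ramaswamy and Agarwal [17] began the general study of this question through the convex calibration dimension, the smallest dimension of a calibrated convex surrogate. They bounded it above by the affine rank of the loss matrix and gave a geometric lower bound. Finocchiaro, Frongillo and Waggoner [6] strengthened the lower bound. For a surrogate of dimension $d$, every distribution must lie in a *flat*, cut out by $d$ expectations, on which one action remains optimal. Constructions that beat the rank are known for particular losses [18, 19]. Recent work treats further losses [22] and combines several low-dimensional problems for the mode [15]. To our knowledge, no general method, in one stage or in several, was known to approach the flat bound.

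Fitting in stages is the setting of conditional elicitation [4]. At a fixed covariate value it is also the statistical query model [10]. Feldman [5] characterized query complexity in that model up to an overhead of order $(\log n)/\tau^2$, where $\tau$ is the tolerance, and raised the question of when this overhead can be avoided. His bound diverges as $\tau\to0$, so it says nothing about exact consistency.

Both lines of work leave the same problem. If a few expectations always suffice to *verify* an optimal prediction, do a few regressions suffice to *find* one?

We prove that they do, in three results.

1. For any accuracy and positive tolerance, the number of regressions is polynomial in the size of the certificates and in $\log N$. It depends on $n$ and $\tau$ only through $\log\log n+\log(1/\tau)$.
2. For exact prediction, $O(d(d+\log n)\log N)$ regressions suffice, where $d$ is the flat dimension. Hence, for outputs of length $s$, polynomially many regressions suffice if and only if the flat dimension is polynomial in $s$.
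3. Classification with a reject option can require nearly $d\log N$ regressions.

These results concern sequential fitting. We do not determine the single-stage convex calibration dimension.

### 1.1 Notation

The labels are $[n]=\{1,\dots,n\}$, and $\Delta$ is the simplex of distributions on $[n]$. Its full-support members form $\Delta^\circ$. For $g:[n]\to\mathbb R^k$ and $p\in\Delta$, write $g(p)=\sum_y p_y\,g(y)$. We identify real functions on $[n]$ with vectors in $\mathbb R^n$, and $\mathbf 1$ is the constant function.

### 1.2 Outline

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminaries

Let $\mathcal A$ be a set of $N$ actions, with $n,N\ge2$. Action $a$ has loss function $\ell_a:[n]\to[0,1]$ and regret
$$\operatorname{reg}(a,p)=\ell_a(p)-\min_{b\in\mathcal A}\ell_b(p).$$
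Let $\mathcal P\subseteq\Delta$ be the family of possible conditional distributions of the response.

**Definition 1.** Let $\varepsilon,\tau\ge0$. An *$(\varepsilon,\tau)$-certificate of size $k$* at $p\in\mathcal P$ consists of an action $a$ and a map $\Phi:[n]\to[-1,1]^k$ such that
$$q\in\mathcal P,\quad \|\Phi(q)-\Phi(p)\|_\infty\le\tau\quad\Longrightarrow\quad \operatorname{reg}(a,q)\le\varepsilon .$$
Let $d(\varepsilon,\tau)$ be the least $k$ such that every $p\in\mathcal P$ has one. For $\mathcal P=\Delta$, the *flat dimension* $d_0$ is the least $k$ such that every $p\in\Delta^\circ$ has a $(0,0)$-certificate of size $k$.

Thus $d_0$ is the flat bound of [6], required only at full-support distributions. If either dimension is zero, a constant prediction suffices. We exclude this case.

**Example 1 (Reject option).** The actions are the labels, with zero-one loss, and an action $\bot$ with constant loss $1-\theta$. Rejection is optimal exactly when no label has mass above $\theta$.

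Given $p$, start with singleton groups of labels and repeatedly merge two groups of mass at most $\theta/2$. In the end all groups but at most one have mass above $\theta/2$, and every merged group has mass at most $\theta$. The group masses therefore determine an optimal action. They sum to one, so $d_0\le2/\theta$.

**Example 2 (Fréchet medians).** Let labels and actions be the vertices of a median graph, with normalized graph distance as the loss. Suppose that its cubes have dimension at most $k$. Trees are the case $k=1$.

Fix a vertex $a$. For a neighbor $b$, let $W_b$ be the set of vertices closer to $b$ than to $a$. Each vertex belongs to at most $k$ of these sets, and $a$ is optimal exactly when every $W_b$ has mass at most $1/2$ [3]. At an optimal $a$, merging as above yields at most $4k$ groups $G$ of neighbors, each with $\sum_{b\in G}p(W_b)\le1/2$. The functions $k^{-1}\sum_{b\in G}\mathbf 1_{W_b}$ form a certificate, so $d_0\le4k$. The rank bound is $n-1$ already for trees.

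### 2.2 Sequential regression schemes

A *scheme of length $T$* consists of measurable queries
$$g_t(\,\cdot\,;v_1,\dots,v_{t-1}):[n]\to[-1,1],\qquad t=1,\dots,T,$$
and a measurable decoder $\psi:\mathbb R^T\to\mathcal A$. The error of the answer $v_t$ at $p$ is $|v_t-g_t(p;v_1,\dots,v_{t-1})|$.

The scheme is *$(\varepsilon,\tau)$-correct* if $\operatorname{reg}(\psi(v),p)\le\varepsilon$ whenever $p\in\mathcal P$ and all errors at $p$ are at most $\tau$. Let $T(\varepsilon,\tau)$ be the least length of such a scheme. This is the deterministic statistical query complexity of the problem.

### 2.3 Estimator

Given observations $(X_j,Y_j)$, fit $\widehat v_1,\dots,\widehat v_T$ in order. The function $\widehat v_t$ is obtained by regressing the scalar responses
$$g_t\bigl(Y_j;\widehat v_1(X_j),\dots,\widehat v_{t-1}(X_j)\bigr)$$
on $X_j$, using any regression method. The prediction is $\widehat m(x)=\psi(\widehat v_1(x),\dots,\widehat v_T(x))$.

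Our schemes maintain a set $S$ of competitors, initially $\mathcal A$, and a list of actions called anchors.

1. **Search.** A finite list of certificates is prepared for $S$. Binary search selects one of them, say $(a,\Phi)$.
2. **Elimination.** Query the coordinates of $\Phi$ and record $a$ as an anchor. Delete from $S$ the actions that, given the answers, cannot appreciably beat $a$. Return to Step 1 unless $S$ is empty.
3. **Selection.** Query the loss of each anchor and predict the anchor with the smallest answer.

Step 3 is the selection rule of Matabuena, Luo and Madrid Padilla [13], applied to a short list that depends on $x$.

The certificate selected in Step 1 need not be a certificate at the true distribution. The main point of the proof is that each certificate deletes many competitors throughout an entire *halfspace* of distributions. A halfspace containing the truth can then be found by binary search.

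## 3 Theory

We treat positive tolerance first and then exact prediction. Let $p_x$ be the law of $Y$ given $X=x$. For a fresh pair $(X,Y)$, and conditionally on the training data, define
$$\mathcal E_t=\mathbb E\Bigl[\bigl(\widehat v_t(X)-g_t(p_X;\widehat v_1(X),\dots,\widehat v_{t-1}(X))\bigr)^2\Bigr].$$
This is the excess squared loss of the $t$-th regression. The excess target risk is $\mathcal R(\widehat m)-\mathcal R^*=\mathbb E\operatorname{reg}(\widehat m(X),p_X)$.

### 3.1 General theory at positive tolerance

**Assumption 1.** The family $\mathcal P$ is nonempty, compact and convex, and $p_X\in\mathcal P$ almost surely.

**Remark 1.** The choice $\mathcal P=\Delta$ imposes no restriction on the data. Families with a prescribed marginal or with moment constraints also qualify.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\varepsilon\ge0$ and $0<\tau\le1$, and suppose $1\le d=d(\varepsilon,\tau)<\infty$. Put*
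$$R=\lfloor(d+1)\ln N\rfloor+1,\qquad h=\Bigl\lceil\log_2\frac{2048\ln(2n)}{\tau^2}\Bigr\rceil,\qquad \sigma=\frac{\tau}{8h}.$$
*Then*
$$T(\varepsilon,\tau)\ge d\qquad\text{and}\qquad T(\varepsilon+2\sigma,\sigma)\le R\,(d+h+1).$$

**Remark 2.** In our notation, the multiplicative-weights argument of [5] uses $O(d\log n/\tau^2)$ queries of tolerance $\tau/3$. Theorem 1 replaces $(\log n)/\tau^2$ by its logarithm. The price is a factor of order $d\log N$ in the length and a factor of order $h$ in the tolerance. The gain is largest when certificates are small and the precision is high or the label space is very large.

**Corollary 1.** *The estimator built from the scheme of Theorem 1 satisfies*
$$\mathcal R(\widehat m)-\mathcal R^*\le\varepsilon+2\sigma+\sigma^{-2}\sum_t\mathcal E_t .$$

**Remark 3 (Metric-valued responses).** Consider squared distance on a compact metric space of diameter at most one. Take an $\eta$-net of size $N$ as both label set and action set. Rounding the responses changes each loss by at most $2\eta$, and restricting the actions costs at most $2\eta$. Corollary 1 therefore holds for conditional Fréchet mean estimation with an additional term $6\eta$. The number of regressions is $O\bigl(d(d+\log(\log(2N)/\tau))\log N\bigr)$, where $d$ refers to the problem on the net. Regressing on every net point would use $N$.

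### 3.2 Theory for exact prediction

From now on $\mathcal P=\Delta$.

**Theorem 2.** *For every loss with $d_0\ge1$,*
$$d_0\le T(0,0)\le\bigl(\lfloor(d_0+1)\ln N\rfloor+1\bigr)\bigl(d_0+\lceil\log_2(n+1)\rceil+1\bigr).$$
*The upper bound is achieved by a scheme whose regret is at most $C$ times its largest answer error, where $C<\infty$ depends only on the loss. Its estimator satisfies, for every data distribution,*
$$\mathcal R(\widehat m)-\mathcal R^*\le C\Bigl(\sum_t\mathcal E_t\Bigr)^{1/2}.$$

The lower bound also applies to other convex losses. A *convex surrogate of dimension $m$* is a map $L:U\to[0,\infty)^n$ with convex coordinates $L_y$, defined on a nonempty convex set $U\subseteq\mathbb R^m$. It is *calibrated* if some link $\chi:U\to\mathcal A$ satisfies, for all $p\in\Delta$,
$$\inf\{p\cdot L(u):\operatorname{reg}(\chi(u),p)>0\}>\inf_{u\in U}p\cdot L(u).$$
The least such $m$ is the convex calibration dimension $\operatorname{CCdim}$ [17].

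A *staged convex procedure* repeatedly chooses a convex surrogate as a function of the earlier reports, and receives a minimizer of its expected loss as the next report. We assume that minimizers exist. The procedure must end with an optimal action, whichever minimizers it receives. Its dimension is the largest total dimension along a run. Let $D_{\rm cvx}$ be the least dimension of such a procedure.

**Corollary 2.** *We have $d_0\le\operatorname{CCdim}$ and*
$$d_0\le D_{\rm cvx}\le T(0,0)=O\bigl(d_0(d_0+\log n)\log N\bigr).$$
*In particular, every calibrated convex surrogate of dimension $m$ can be replaced by $O(m(m+\log n)\log N)$ scalar least-squares regressions.*

The next result shows that the product of the dimension and $\log N$ cannot be avoided, even with exact real-valued answers.

**Theorem 3.** *Let $k\ge1$ and $n\ge\max\{2k,k^2\}$ be integers. The reject-option loss with $\theta=3/(4k)$ has $N=n+1$ and $d_0\le3k$, whereas*
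$$T(0,0)\ge\frac{k\ln n}{4\ln(10k^2\ln n)} .$$

Converting certificates into algorithms is a classical theme in communication complexity [1] and exact learning [7, 8]. The halving algorithms of exact learning discard possible targets. Here the targets form a continuum, so we discard competing actions instead. The counting in Lemma 1 is the argument behind the centerpoint theorem [16], and the elimination resembles a cutting-plane method [11]. A cutting-plane method, however, needs a central point at which to cut. Our certificates may be unrelated from one distribution to the next, and none of them need be central. The minimax combination of halfspaces, followed by binary search, takes the place of that point.

## 4 Final Remarks

The flat dimension determines, up to a square and logarithmic factors, how many real-valued functions a staged convex method must fit. Least squares already achieves this bound.

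The results count fitted functions, or equivalently regressor evaluations per prediction. We do not claim that the certificates can be found efficiently. Later regression functions depend on earlier fits and may be less smooth than $x\mapsto p_x$. The constant in Theorem 2 may be large, whereas the constants in Theorem 1 are explicit. Theorems 2 and 3 leave a gap of roughly $d_0+\log n$, and it would be interesting to close it.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We begin with a lemma that also covers zero tolerance.

**Lemma 1.** *Let $\mathcal P$ be convex, $\tau\ge0$, and $\emptyset\ne S\subseteq\mathcal A$. Let $(a,\Phi)$ be an $(\varepsilon,\tau)$-certificate at $p$ of size $k$, where $1\le k\le d$. For $b\in S$ and $v\in\mathbb R^k$, put*
$$K_b=\bigl\{\Phi(q)+z:\ q\in\mathcal P,\ \ell_a(q)-\ell_b(q)>\varepsilon,\ \|z\|_\infty\le\tau/2\bigr\},\qquad D(v)=\{b\in S:v\notin K_b\}.$$
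*There is $\lambda\in\mathbb R^k$ with $\|\lambda\|_1=1$ such that*
$$\lambda\cdot(v-\Phi(p))<\tau/2\quad\Longrightarrow\quad|D(v)|\ge\frac{|S|}{d+1}.$$

*Proof.* Each $K_b$ is convex. By the certificate property, it is disjoint from the cube $Q=\Phi(p)+[-\tau/2,\tau/2]^k$. Let
$$B=\{v:|D(v)|<|S|/(d+1)\}.$$
If $B$ is empty, any $\lambda$ works.

Otherwise, Carathéodory's theorem writes each $w\in\operatorname{conv}B$ as a convex combination of at most $d+1$ points $v_j\in B$. The union of the sets $D(v_j)$ has fewer than $|S|$ elements. Hence some $K_b$ contains every $v_j$, and so contains $w$. It follows that $\operatorname{conv}B$ is disjoint from $Q$.

Separating these two convex sets gives $\lambda$ with $\|\lambda\|_1=1$ and
$$\lambda\cdot v\ge\max_{z\in Q}\lambda\cdot z=\lambda\cdot\Phi(p)+\tau/2\qquad\text{for all }v\in B.\qquad\square$$

**Step 1: the lower bound.** Run an $(\varepsilon,\tau)$-correct scheme with the exact answers for $p$. Let $\Phi$ list its queries, and let $a$ be its output. The same answers have errors at most $\tau$ at every $q$ with $\|\Phi(q)-\Phi(p)\|_\infty\le\tau$. Thus $(a,\Phi)$ is a certificate at $p$. This argument is also valid for $\tau=0$.

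**Step 2: a short list of certificates.** Fix a nonempty $S$. For each $p\in\mathcal P$, choose a certificate $(a_p,\Phi_p)$ of size $d$ and a vector $\lambda_p$ from Lemma 1. Define
$$f_p(y)=\lambda_p\cdot\bigl(\Phi_p(y)-\Phi_p(p)\bigr)\in[-2,2].$$
Since $f_p(p)=0$, the open sets $\{q:f_p(q)<\tau/16\}$ cover $\mathcal P$. Choose a finite subcover. By the minimax theorem, some convex combination $\bar f$ of the corresponding functions satisfies $\bar f(q)\le\tau/16$ for all $q\in\mathcal P$.

We sparsify by sampling, as in [2]. Draw $2^h$ functions independently according to the weights of this combination. By Hoeffding's inequality, their average exceeds $\bar f(y)+\tau/16$ at some label $y$ with probability at most
$$n\exp(-2^h\tau^2/2048)\le1/2.$$
Hence there are $p_1,\dots,p_{2^h}$, possibly with repetitions, such that $f_i=f_{p_i}$ satisfy
$$2^{-h}\sum_i f_i(q)\le\tau/8\qquad\text{for all }q\in\mathcal P. \tag{1}$$
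Fix one such list for every nonempty $S$. Write $a_i,\Phi_i,\lambda_i,D_i$ for the objects attached to $p_i$.

**Step 3: the search.** Let $q\in\mathcal P$ be the true distribution, and suppose that all errors are at most $\sigma$. For a block $I$ of indices, let $f_I$ be the average of $f_i$ over $I$.

Start with all indices. Split the current block $I$ into equal halves $I_0,I_1$, and query
$$g=(f_{I_0}-f_{I_1})/4,$$
which takes values in $[-1,1]$. Keep $I_0$ if the answer is nonpositive, and keep $I_1$ otherwise.

We have $f_{I_0}=f_I+2g$ and $f_{I_1}=f_I-2g$. Thus the block average at $q$ increases by at most $2\sigma$ in either case. By (1), after $h$ queries we hold one index $i$ with
$$f_i(q)\le\tau/8+2h\sigma .$$

**Step 4: elimination.** Query the $d$ coordinates of $\Phi_i$, obtaining $\widehat v$. Record $a_i$ and delete $D_i(\widehat v)$ from $S$. Since $h\ge2$,
$$\lambda_i\cdot\bigl(\widehat v-\Phi_i(p_i)\bigr)\le f_i(q)+\sigma\le\frac\tau8+\frac{2h+1}{8h}\,\tau<\frac\tau2 .$$
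By Lemma 1, at least $|S|/(d+1)$ competitors are deleted.

Moreover, $\|\widehat v-\Phi_i(q)\|_\infty\le\tau/2$. If $\ell_{a_i}(q)-\ell_b(q)>\varepsilon$, then $\widehat v\in K_b$ and $b$ is retained. Every deleted $b$ therefore satisfies
$$\ell_{a_i}(q)\le\ell_b(q)+\varepsilon. \tag{2}$$

**Step 5: selection.** Stop when $S$ is empty or after $R$ rounds. Since $Ne^{-R/(d+1)}<1$, the set $S$ is empty by then. In particular, an optimal action has been deleted, so (2) gives an anchor with regret at most $\varepsilon$. Querying the losses of the anchors and selecting the smallest answer adds at most $2\sigma$ to the regret.

The total number of queries is at most $R(h+d)+R$. The sets $K_b$ are countable unions of compact sets, so the scheme is measurable. $\square$

### A.2 Proof of Corollary 1

At a covariate value where all errors are at most $\sigma$, the regret is at most $\varepsilon+2\sigma$. Elsewhere it is at most one. By Markov's inequality and a union bound, the second case has probability at most $\sigma^{-2}\sum_t\mathcal E_t$. $\square$

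### A.3 Auxiliary result

At zero tolerance, the open-cover argument of Step 2 is unavailable. We replace it by a limiting argument on subspaces.

Fix a nonempty $S\subseteq\mathcal A$. For a subspace $E\subseteq\mathbb R^n$ containing $\mathbf 1$ and for $q\in\Delta$, define
$$\Delta_E(q)=\Delta\cap(q+E^\perp),\qquad D_{a,E}(q)=\{b\in S:\ \ell_a(q')\le\ell_b(q')\text{ for all }q'\in\Delta_E(q)\}.$$

**Lemma 2.** *Let $d=d_0\ge1$. There are triples $(a_i,E_i,f_i)$, $i=1,\dots,m$, with $1\le m\le n+1$, $\mathbf 1\in E_i$, $\dim E_i\le d+1$ and $f_i\in\mathbb R^n$, such that:*

1. *$\sum_i f_i\le0$ at every label, and $\sum_i\|f_i\|_\infty\le1$;*
2. *each $f_i$ is negative at some label;*
3. *if $q\in\Delta$ and $f_i(q)\le0$, then $|D_{a_i,E_i}(q)|\ge|S|/(d+1)$.*

*Proof.* **Step 1: halfspaces at interior points.** For $p\in\Delta^\circ$, take a $(0,0)$-certificate $(a_p,\Phi_p)$ of size $d$. Delete redundant coordinates until the remaining ones and $\mathbf 1$ are linearly independent. This does not change the flat. At least one coordinate remains, since otherwise $a_p$ would be optimal everywhere and $d_0=0$.

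Let $E_p$ be the span of these coordinates and $\mathbf 1$. The function $\lambda_p\cdot(\Phi_p-\Phi_p(p))$ supplied by Lemma 1 is nonzero, by linear independence. Normalize it to a function $f_p$ with $\|f_p\|_\infty=1$. Then $f_p(p)=0$, and for $q\in\Delta$,
$$f_p(q)<0\quad\Longrightarrow\quad|D_{a_p,E_p}(q)|\ge|S|/(d+1). \tag{3}$$

**Step 2: a finite combination.** Let $\mathcal F$ be the closure of $\{f_p:p\in\Delta^\circ\}$. It is compact, so every $p\in\Delta$ has some $f\in\mathcal F$ with $f(p)=0$. The minimax theorem gives $\bar f\in\operatorname{conv}\mathcal F$ with $\bar f\le0$ at every label.

By Carathéodory's theorem, $\bar f$ is a convex combination, with positive weights, of at most $n+1$ members of $\mathcal F$. Discard those that are nonnegative at every label. The weighted sum of the others is still nonpositive. At least one term remains, since all members of $\mathcal F$ are nonzero. Absorbing the weights into the functions gives properties 1 and 2.

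It remains to attach a pair $(a,E)$ with property 3 to each $f\in\mathcal F$ that has a negative value.

**Step 3: passage to the limit.** Write $f=\lim_j f_{p_j}$. Pass to a subsequence along which $a_{p_j}=a$ is constant and the orthogonal projections $\Pi_j$ onto $E_{p_j}^\perp$ converge. Their limit is the projection onto $E^\perp$, for a subspace $E\ni\mathbf 1$ of dimension at most $d+1$.

First let $q\in\Delta^\circ$ satisfy $f(q)<0$. By (3), some fixed set $D$ with $|D|\ge|S|/(d+1)$ equals $D_{a,E_{p_j}}(q)$ for infinitely many $j$.

Take $q'\in\Delta_E(q)\cap\Delta^\circ$. The vectors $q+\Pi_j(q'-q)$ have coordinate sum one and converge to $q'$. Hence they lie in $\Delta_{E_{p_j}}(q)$ for large $j$. It follows that $\ell_a(q')\le\ell_b(q')$ for all $b\in D$. Such points $q'$ are dense in $\Delta_E(q)$, because $q$ has full support. Thus $D\subseteq D_{a,E}(q)$.

**Step 4: the boundary.** Now let $q\in\Delta$ satisfy $f(q)\le0$. Since $f$ has a negative value, there is $q^\circ\in\Delta^\circ$ with $f(q^\circ)<0$. Step 3 applies to $q_t=(1-t)q+tq^\circ$ for $0<t\le1$. Along a sequence $t\to0$, the set $D_{a,E}(q_t)$ is a fixed set $D$ with $|D|\ge|S|/(d+1)$.

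If $q'\in\Delta_E(q)$, then $(1-t)q'+tq^\circ\in\Delta_E(q_t)$. Letting $t\to0$ gives $\ell_a(q')\le\ell_b(q')$ for all $b\in D$. This proves property 3. $\square$

### A.4 Proof of Theorem 2

The lower bound is Step 1 of Section A.1. For the upper bound, put $d=d_0$ and $h=\lceil\log_2(n+1)\rceil$.

For every nonempty $S$, fix the triples of Lemma 2. Also fix maps $\Phi_i:[n]\to[-1,1]^d$ whose coordinates, together with $\mathbf 1$, span $E_i$. Let $q$ be the true distribution, and let $e$ be the largest answer error in the run. The scheme does not use $e$.

**Step 1: the search.** Start with $I=[m]$. Split $I$ as evenly as possible into $I_0,I_1$, and query $\sum_{i\in I_0}f_i$. Keep $I_0$ if the answer is nonpositive, and keep $I_1$ otherwise.

Initially $\sum_{i\in I}f_i(q)\le0$. In the first case, the new sum is at most $e$. In the second, it exceeds the old sum by at most $e$. After at most $h$ queries we hold an index $i$ with
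$$f_i(q)\le he. \tag{4}$$

**Step 2: elimination.** Query $\Phi_i$, obtaining $\widehat v$. Let $\widetilde v$ be the Euclidean projection of $\widehat v$ onto the nonempty polytope
$$V_i=\{\Phi_i(q'):q'\in\Delta,\ f_i(q')\le0\}.$$
Take $\widetilde q\in\Delta$ with $f_i(\widetilde q)\le0$ and $\Phi_i(\widetilde q)=\widetilde v$. Record $a_i$ and delete $D_{a_i,E_i}(\widetilde q)$ from $S$. This set depends only on $\widetilde v$, and does so semialgebraically, so the rule is measurable.

By Lemma 2, at least $|S|/(d+1)$ competitors are deleted, whatever the answers. Hence $S$ is empty after at most $\lfloor(d+1)\ln N\rfloor+1$ rounds.

**Step 3: the cost of a deletion.** Choose a label $y$ with $f_i(y)=-\beta<0$, and let $\delta_y$ be its point mass. Put
$$s=\min\{1,he/\beta\},\qquad q_1=(1-s)q+s\delta_y .$$
By (4), $f_i(q_1)\le0$, so $\Phi_i(q_1)\in V_i$. Therefore
$$\|\widetilde v-\Phi_i(q)\|_2\le\|\Phi_i(q_1)-\widehat v\|_2+\|\widehat v-\Phi_i(q)\|_2\le2\sqrt d\,(1+h/\beta)\,e .$$

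Hoffman's bound [9] states that the distance from a point to a nonempty polyhedron $\{z:Az\le c\}$ is at most a constant times the norm of its constraint violation. The constant depends on $A$ and the norms, but not on $c$. It gives $q'\in\Delta$ with $\Phi_i(q')=\widetilde v$ and
$$\|q'-q\|_1\le H\,\|\widetilde v-\Phi_i(q)\|_2,$$
where $H$ depends only on $\Phi_i$.

Since $q'\in\Delta_{E_i}(\widetilde q)$, every deleted $b$ satisfies $\ell_{a_i}(q')\le\ell_b(q')$. Hence
$$\ell_{a_i}(q)-\ell_b(q)\le\|q'-q\|_1\le C'e .$$
Here $C'$ is the maximum of $2H\sqrt d\,(1+h/\beta)$ over the finitely many pairs $(S,i)$.

**Step 4: selection.** An optimal action is eventually deleted, so some anchor has regret at most $C'e$. The selected anchor has regret at most $Ce$, where $C=C'+2$. Each round accounts for at most $h+d+1$ queries, including the query of its anchor's loss.

Finally, apply the regret bound at $q=p_X$. The largest error is at most the Euclidean norm of the vector of errors, and Jensen's inequality gives the risk bound. $\square$

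### A.5 Proof of Corollary 2

The loss $(u-g(y))^2$ has the unique expected-loss minimizer $g(p)$. Thus $D_{\rm cvx}\le T(0,0)$. The lower bounds follow the flat argument of [6, 17], which we give in dual form.

Let $L$ be a convex surrogate on $U\subseteq\mathbb R^m$, and fix $p\in\Delta^\circ$. For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained [21, Theorem 16.4]. Apply this at zero to the functions $p_yL_y$, extended by $+\infty$ outside $U$. We obtain $\Phi:[n]\to\mathbb R^m$ with $\Phi(p)=0$ and
$$\inf_u p\cdot L(u)=\sum_yp_yc_y,\qquad c_y=\inf_{u\in U}\{L_y(u)-\Phi(y)\cdot u\}\in\mathbb R .$$

Put $r_y(u)=L_y(u)-\Phi(y)\cdot u-c_y\ge0$. For every $q\in\Delta$ with $\Phi(q)=0$,
$$q\cdot L(u)=\sum_yq_yc_y+\sum_yq_yr_y(u).$$
Since $p$ has full support, any minimizing sequence $u_j$ for $p$ has $r_y(u_j)\to0$ for every $y$. It is therefore minimizing for every such $q$.

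If $L$ is calibrated, pass to a subsequence with $\chi(u_j)=a$ constant. Calibration makes $a$ optimal whenever $\Phi(q)=0$. After rescaling $\Phi$, the pair $(a,\Phi)$ is a certificate of size $m$. Hence $d_0\le\operatorname{CCdim}$.

For a staged procedure, fix a run at $p$ and apply the same argument to each report, viewed as a constant sequence. Concatenate the resulting maps $\Phi$. The same run is valid for every $q$ in the resulting flat, so its output is optimal there. Hence $d_0\le D_{\rm cvx}$. Theorem 2 gives the remaining assertions. $\square$

### A.6 Proof of Theorem 3

Example 1 gives $d_0\le8k/3$. For the lower bound, we adapt the rank argument for disjointness of small sets [14, 20] to real-valued answers.

Let $\mathsf M$ be indexed by pairs of $k$-subsets of $[n]$, with $\mathsf M_{A,B}=1$ if $A\cap B=\emptyset$ and $\mathsf M_{A,B}=0$ otherwise. Its eigenvalues are $(-1)^j\binom{n-k-j}{k-j}$ for $0\le j\le k$ [12]. It therefore has full rank $\binom nk$ when $n\ge2k$.

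Fix a $(0,0)$-correct scheme of length $T$. No action is optimal everywhere, so $T\ge1$. Put $M=10kT$.

**Step 1: the adversary.** We maintain a submatrix of $\mathsf M$, a distribution $p_A$ for each of its rows, and a distribution $p'_B$ for each of its columns. All the $p_A$ agree on every previous query, and so do all the $p'_B$. Thus all mixtures
$$q_{A,B}=(p_A+p'_B)/2$$
produce the same answers. Initially the submatrix is $\mathsf M$, and $p_A,p'_B$ are uniform on $A,B$.

Given the next query $g$, divide the interval between the smallest and largest values of $g(p_A)$ into $M$ equal parts. Group the rows accordingly, and do the same for the columns. By subadditivity of rank, one of the $M^2$ blocks has at least a $1/M^2$ fraction of the current rank. Keep that block.

It remains to make its rows agree on $g$. Nothing is needed if the interval is a single point. Suppose that the selected part lies in the lower half. Mix each retained $p_A$ with a row distribution that attained the largest value, so that its new value is the right endpoint of the part. The required mixing weight is at most $(1/M)/(1/2)=2/M$. In the upper half, use the smallest value and the left endpoint instead. Earlier answers are unchanged, because the two distributions being mixed agree on them. Treat the columns in the same way.

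**Step 2: the final block is constant.** After $T$ queries, each distribution retains weight at least $1-2T/M=1-1/(5k)$ on its initial uniform distribution.

If $A\cap B=\emptyset$, every label has $q_{A,B}$-mass at most
$$\frac1{2k}+\frac1{5k}<\frac3{4k},$$
so rejection is uniquely optimal. If $y\in A\cap B$, then $y$ has mass at least $4/(5k)>3/(4k)$, so rejection is not optimal. The scheme returns the same action throughout the final block. That block is therefore constant and has rank at most one.

**Step 3: conclusion.** We obtain
$$(10kT)^{2T}\ge\binom nk\ge(n/k)^k\ge n^{k/2}.$$
If $T>k\ln n$, the claim is immediate. Otherwise, taking logarithms gives $4T\ln(10k^2\ln n)\ge k\ln n$. $\square$

## References

[1] A. Aho, J. Ullman and M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

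[3] L. Bénéteau, J. Chalopin, V. Chepoi and Y. Vaxès. Medians in median graphs and their cube complexes in linear time. *Journal of Computer and System Sciences*, 2022.

[4] S. Emmer, M. Kratz and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 2015.

[5] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

[6] J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

[7] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 1996.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

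[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[11] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

[12] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 1979.

[13] M. Matabuena, X. Luo and O. H. Madrid Padilla. Deep learning for random objects in metric spaces: Beyond manifold assumptions. arXiv preprint, 2026.

[14] K. Mehlhorn and E. M. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. *STOC*, 1982.

[15] E. Nueve, B. Waggoner, D. Kimpara and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[16] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

[17] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

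[18] H. G. Ramaswamy, A. Tewari and S. Agarwal. Convex calibrated surrogates for hierarchical classification. *ICML*, 2015.

[19] H. G. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137, 2015.

[20] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 1990.

[21] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[22] M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.
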